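# Computational Local Differential Privacy without Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Parties who have oblivious transfer (OT) can emulate a trusted curator, and so avoid the loss of accuracy that local differential privacy (LDP) imposes. OT has been shown to be necessary for such gains only for particular two-party tasks, and only well above the information-theoretic limit. We treat all tasks at once, at the exact limit, for any fixed number of parties. Suppose that infinitely-often OT does not exist. For binary inputs and arbitrary pairwise privacy levels, we prove that the output of every computationally private protocol is, up to vanishing error, a post-processing of randomized response. Hence any constant improvement over randomized response, short of the curator's optimum, is equivalent to infinitely-often OT. For finite domains, every constant-round computationally private protocol is matched by an information-theoretically private one with the same privacy levels. Under classical LDP, this extends to inputs of polynomial length, on average over any samplable product distribution.

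## 1 Introduction

In the local model of differential privacy, each party's input must stay private even if all the other parties collude. This is costly. When every party holds one bit, no interactive protocol is more accurate than randomized response [16, 24]. The cost disappears if privacy is required only against efficient adversaries and oblivious transfer is available, because the parties can then evaluate any centralized mechanism securely [4, 8, 20].

Could a weaker assumption recover part of the loss? Vadhan [22] asked for the minimal assumption under which computational privacy outperforms information-theoretic privacy. Haitner, Mazor, Silbak, Tsfadia and Yan [13] point out that a characterization covering general functionalities is open. We give one for any fixed number of parties holding bits, and for constant-round protocols on any finite domain. In both cases the minimal assumption is OT that is secure for infinitely many security parameters (io-OT).

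### 1.1 Related work

McGregor et al. [19] separated two-party privacy from centralized privacy. Goyal, Mironov, Pandey and Sahai [10] found the optimal information-theoretic accuracies for two-party AND and XOR, and showed that exceeding them requires one-way functions. Kairouz, Oh and Viswanath [16] proved that randomized response is information-theoretically optimal for any number of parties holding bits.

For XOR, optimal accuracy implies OT [9], and advantage $21\varepsilon^2$ implies infinitely-often key agreement [14]. Haitner, Mazor, Shaltiel and Silbak [11] obtained OT from advantage $c\varepsilon^2$ for a large enough constant $c$. Their result extends to functions with an embedded XOR, which excludes AND. For the inner product of $n$-bit vectors, error $o(\sqrt n)$ implies key agreement [12], and error below a small multiple of $n^{1/6}$ implies OT [13].

Our starting point is the context-aware LDP of Acharya, Bonawitz, Kairouz, Ramage and Sun [1], which gives each *ordered* pair of symbols its own privacy level. They found the universally optimal binary mechanism, and studied estimation when only some symbols are sensitive. They did not consider computational privacy.

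Several of our tools are borrowed. Optimal efficient forecasters were introduced in [14], for an eavesdropper. We use forecasters held by the participants. Our repetition step is Maurer's advantage distillation [18], also used in [11]. Our boosting argument follows the leakage simulation lemmas [15, 21, 23]. The correspondence between posteriors and protocols goes back to bi-martingales [2], and our compactness and sampling arguments are in the spirit of graph limits [5].

### 1.2 Our contributions

For binary inputs, Theorem 1 shows that without io-OT the mechanism of [1] dominates all computationally private protocols, with any number of rounds. This includes Warner's and Mangat's responses [17, 24]. Corollary 1 gives the resulting equivalence for every continuous utility.

For finite domains and arbitrary privacy matrices, Theorem 2 converts constant-round protocols into information-theoretic ones with no loss in privacy. With more rounds, it shows that the output still has the product structure on which information-theoretic lower bounds rest. Theorem 3 extends both statements to long inputs under classical LDP.

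The main step is Proposition 3: without io-OT, each party can compute the best efficient forecast that the others have of its input. We prove it by bounding, on average, the posterior odds of the event that two parties' bits disagree. Protecting only this event is enough for OT, even if a party sometimes learns for certain that the bits agree.

The results have limits. The number of parties, the privacy levels and the gain in utility are constants. As in [14], the primitive we obtain is secure infinitely often, against uniform adversaries. Thus we do not subsume [11, 13], which obtain standard OT and allow parameters that vary with the security parameter.

### 1.3 Organization

Section 2 fixes notation. Section 3 defines computational privacy and develops forecasts. Sections 4, 5 and 6 treat binary domains, finite domains and long inputs. Section 7 lists open questions. The OT protocol is constructed in Appendix A.

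## 2 Preliminaries

**Definition 1** (Context-aware LDP [1]). A *privacy matrix* on a finite set $\mathcal X$ is a matrix $E=(\varepsilon_{x,x'})$ with entries in $[0,\infty]$. A channel $Q$ is *$E$-LDP* if $Q(S\mid x)\le e^{\varepsilon_{x,x'}}Q(S\mid x')$ for all $x,x'$ and all events $S$. An infinite entry imposes no constraint.

Classical $\varepsilon$-LDP has all entries equal to $\varepsilon$. The *high-low* model has $\varepsilon$ in the rows of sensitive symbols and $\infty$ elsewhere. Taking $\varepsilon$ times the Hamming distance gives ordinary differential privacy for a database. To each $E$ we associate the polyhedral cone
$$C(E)=\{g:\mathcal X\to[0,\infty)\ :\ g(x)\le e^{\varepsilon_{x,x'}}g(x')\text{ whenever }\varepsilon_{x,x'}<\infty\}.$$

**The optimal binary mechanism.** Let $\mathcal X=\{1,2\}$, and suppose $u=e^{-\varepsilon_{1,2}}<1$ and $v=e^{-\varepsilon_{2,1}}<1$. With rows indexed by inputs, the mechanism of [1, Theorem 2] is
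$$Q^*=\frac1{1-uv}\begin{bmatrix}1-v&v(1-u)\\u(1-v)&1-u\end{bmatrix}.\tag{1}$$
Its columns are positive multiples of $(1,u)$ and $(v,1)$. They are linearly independent and generate $C(E)$. Warner's response is the case $u=v$, and Mangat's is the case $u=0$.

**Multi-party channels.** Fix $m\ge2$ parties and a finite output set $\mathcal Z$. Party $i$ has a domain $\mathcal X_i$ of size $k_i$ and a privacy matrix $E^i$. We write $-i$ for the coalition of all other parties.

A channel $W(z\mid x_1,\dots,x_m)$ is *admissible* if it is $E^i$-LDP in $x_i$ for every $i$ and $x_{-i}$. These are the channels available to a curator.

A channel is *separable* if each function $W(z\mid\cdot)$ is a finite sum of products $\prod_i g_i(x_i)$ with $g_i\in C(E^i)$. Such sums form a finitely generated cone, which is closed. So expectations of bounded random products are also of this form.

In a *blackboard protocol*, unbounded parties with private coins speak publicly in turn, and the output is a randomized function of the transcript. The protocol is *private* if the channel from inputs to transcripts is admissible.

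**Oblivious transfer.** "Efficient" means uniform probabilistic polynomial time in the security parameter $\kappa$. All parties are semi-honest. In OT, Alice outputs bits $w_0,w_1$, and Bob outputs bits $c,\hat w$. The protocol has *error* $\nu$ if:

- $\Pr[\hat w\ne w_c]\le\nu$;
- Alice guesses $c$ from her view with probability at most $\frac12+\nu$;
- Bob guesses $w_{1-c}$ from his view with probability at most $\frac12+\nu$.

This form is equivalent to the usual one [3]. The error is *statistical* if the guessers are unbounded. An efficient protocol is *OT along* $I\subseteq\mathbb N$ if its error against each efficient guesser is negligible for $\kappa\in I$. We say that *io-OT exists* if there is OT along some infinite set.

**Sources.** A *source* gives Alice a view $U$ containing a sign $a\in\{\pm1\}$, and Bob a view $V$ containing a sign $b$. We write $\xi=ab$. The following lemma is known; see also [26].

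**Lemma 1** ([6, 7, 25]). There are a constant $c_0>0$ and an efficient protocol, using only the signs of independent samples, with the following property. It gives OT with statistical error $2^{-\kappa}$ from every source in which $a$ and $b$ are uniform and
$$\mathbb E\,\big|\mathbb E[\xi\mid Y]-\tfrac12\big|\le c_0\qquad\text{for }Y=U\text{ and }Y=V.$$

This form follows from two published facts. First, for an absolute constant $c_1$, OT of statistical error $c_1$ can be efficiently amplified to error $2^{-\kappa}$ using only its outputs [7, 25]. Second, a constant number $N_0$ of uses of the binary symmetric channel with crossover probability $1/4$ give OT of error $c_1/2$ [6]. For either party, the pair $(Y,\xi)$ is within total variation distance $c_0/2$ of a pair in which $\xi$ has mean $\frac12$ and is independent of $Y$. So $c_0=c_1/N_0$ suffices.

## 3 Computational Context-Aware LDP

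Let $\pi$ be an efficient $m$-party protocol with private channels, in which all parties output the same $z\in\mathcal Z$. Let $W_\kappa$ be its input–output channel. A party's view consists of its input, its whole random tape, and the messages it has received.

We say that $\pi$ has *$r$ turns* if the parties act in a fixed order of length $r$, each sending messages to any of the others. A constant-round protocol has a constant number of turns.

**Definition 2** (cf. [20]). The protocol $\pi$ is *computationally private along* an infinite set $I$ if, for all $i,x_i,x_i',x_{-i}$ and every efficient $D$,
$$\Pr[D(\mathrm{view}_{-i}(x_i,x_{-i}))=1]\le e^{\varepsilon^i_{x_i,x_i'}}\Pr[D(\mathrm{view}_{-i}(x_i',x_{-i}))=1]+o(1)\tag{2}$$
as $\kappa\to\infty$ in $I$. A *limit channel* of $\pi$ is a limit of $W_\kappa$ along an infinite subset of $I$.

The set of channels is compact. So if all limit channels lie in some class, then the distance from $W_\kappa$ to that class tends to zero along $I$.

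### 3.1 Operational interpretation through forecasts

Fix a computationally private $\pi$ and a limit channel $W$. Run $\pi$ on independent uniform inputs $X_1,\dots,X_m$, with output $Z$. Give each party an extra random tape that $\pi$ does not use.

If $\pi$ has a constant number $r$ of turns, the *checkpoints* are $t=0,\dots,r$. Otherwise the only checkpoint is the end of the protocol.

A *statistic* is a dyadic number, bounded by a constant, that is computed in deterministic polynomial time from $1^\kappa$, the views and the extra tapes. It is an *$(S,t)$-statistic* if it uses only the tapes of the parties in $S$ and their views at checkpoint $t$.

**Proposition 1** (Limit space). There are an infinite set $I'\subseteq I$ along which $W_\kappa\to W$, and a probability space with one random variable for each statistic, such that the following hold.

1. The joint law of any finitely many statistics converges weakly along $I'$ to their law in this space.
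2. The $(S,t)$-statistics are dense in $L^2(\mathcal F_{S,t})$, where $\mathcal F_{S,t}$ is the completed $\sigma$-algebra they generate. A variable with values in $[0,1]$ can be approximated by statistics with values in $[0,1]$.

*Proof.* There are countably many statistics, so their joint law lives on a countable product of compact intervals. Start from a sequence along which $W_\kappa\to W$, and pass to a weakly convergent subsequence. This gives item 1.

The $(S,t)$-statistics are closed under polynomials with dyadic coefficients and under clipping to $[0,1]$. These relations are closed conditions, so they hold almost surely in the limit. Polynomials in bounded generators are dense in $L^2$, which gives item 2. ∎

In the rest of this section, and in Section 5, expectations are taken in the limit space. The *forecast* of party $i$'s input at checkpoint $t$ is
$$g_i^t(x)=\Pr[X_i=x\mid\mathcal F_{-i,t}].$$
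By item 2, it is the limit of the best efficient least-squares predictions that the other parties can make. We omit $t$ at the last checkpoint.

### 3.2 Properties of forecasts

**Proposition 2** (Forecasts are private). Almost surely, $g_i\in C(E^i)$.

*Proof.* Let $H\in[0,1]$ be a statistic of the coalition $-i$. Apply (2) to the test that accepts with probability $H$, average over $x_{-i}$, and take the limit. This gives
$$\mathbb E[g_i(x)H]\le e^{\varepsilon^i_{x,x'}}\,\mathbb E[g_i(x')H].$$
By density, the same holds when $H$ is the indicator of any event in $\mathcal F_{-i}$. Take the event on which $g_i(x)>e^{\varepsilon^i_{x,x'}}g_i(x')$. ∎

**Proposition 3** (Forecasts are shared). If io-OT does not exist, then $g_i^t$ is $\mathcal F_{i,t}$-measurable for every party $i$ and checkpoint $t$.

The proof is in Appendix A.

**Proposition 4** (Factorization). Suppose that io-OT does not exist. If $\Phi$ is bounded and $\mathcal F_{-i}$-measurable for every $i$, then
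$$\mathbb E[\Phi\mid X=x]=\mathbb E\Big[\Phi\prod_{i=1}^m k_i\,g_i(x_i)\Big].\tag{3}$$
In particular, $W$ is separable.

*Proof.* Start from $\mathbb E[\Phi\prod_i\mathbf 1\{X_i=x_i\}]$, and replace the indicators by forecasts one at a time. At step $i$, the other factors are $\Phi$, the forecasts $g_j(x_j)$ for $j<i$, and the indicators for $j>i$. By Proposition 3, $g_j$ is measurable with respect to $\mathcal F_j\subseteq\mathcal F_{-i}$. So all the other factors are $\mathcal F_{-i}$-measurable, and conditioning on $\mathcal F_{-i}$ performs the replacement. Dividing by $\Pr[X=x]$ gives (3).

For the last statement, take $\Phi=\mathbf 1\{Z=z\}$ and use Proposition 2. ∎

## 4 Binary Domains

Suppose that each party holds a bit, and that all off-diagonal privacy levels lie in $(0,\infty]$. Let $Q_i^*$ be the mechanism (1) for $E^i$.

**Theorem 1** (Optimality of randomized response). If io-OT does not exist, then every limit channel of a computationally private protocol has the form
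$$W(z\mid x)=\sum_{y\in\{1,2\}^m}K(z\mid y)\prod_{i=1}^mQ_i^*(y_i\mid x_i)\tag{4}$$
for some channel $K$.

*Proof.* By Proposition 4, $W$ is separable. Expand each factor as a nonnegative combination of the columns of $Q_i^*$. This gives (4) with $K\ge0$.

Summing over $z$, we find that the numbers $\sum_zK(z\mid y)$ represent the constant function $1$ in the columns of $\bigotimes_iQ_i^*$. The all-ones coefficients do the same, and the columns are linearly independent. Hence $\sum_zK(z\mid y)=1$. ∎

For a continuous utility function $\mathcal U$ on channels, let $\mathcal U_{\rm RR}$ be its maximum over channels of the form (4). Let $\mathcal U_{\rm cen}$ be its maximum over admissible channels.

**Corollary 1.** Let $\mathcal U_{\rm RR}<u_0<\mathcal U_{\rm cen}$. The following are equivalent.

1. Along some infinite set, a protocol is computationally private and has $\mathcal U(W_\kappa)\ge u_0$.
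2. io-OT exists.

*Proof.* A limit channel of the protocol in item 1 has utility at least $u_0$. It is therefore not of the form (4), and Theorem 1 gives io-OT.

Conversely, mix an optimal admissible channel with a small amount of uniform output. This makes the constraints between distinct inputs strict, so a nearby dyadic channel is admissible and has utility above $u_0$. Given OT, the protocol of [8] evaluates this channel so that the view of $-i$ can be simulated from $(x_{-i},z)$. Its security reduction preserves $\kappa$, so (2) holds along the set on which the OT is secure. ∎

For example, suppose the parties count their "yes" answers, which are uniformly random. The inputs remain independent given the responses in (4), so their posterior variances add. The least mean squared error is therefore
$$\frac{m\,e^\varepsilon}{(1+e^\varepsilon)^2}\quad\text{under classical LDP},\qquad \frac{m}{2(1+e^\varepsilon)}\quad\text{if only “yes” is sensitive.}$$
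Any constant improvement on either value implies io-OT. Under classical LDP, the same holds for success probability $\frac12(1+\tanh^m(\varepsilon/2))$ for $m$-party XOR, and for the optimal accuracy of AND found in [10].

## 5 Finite Domains

We now allow arbitrary finite domains and privacy matrices.

**Theorem 2.** Suppose that io-OT does not exist, and let $W$ be a limit channel of a computationally private protocol $\pi$.

1. $W$ is separable.
2. If $\pi$ has a constant number $r$ of turns, then $W$ is the channel of a private blackboard protocol with $r$ turns and the same privacy matrices.

Item 1 is contained in Proposition 4. We prove item 2 below.

A fixed dyadic channel can be evaluated with OT in a constant number of calls. So whenever a curator outperforms all blackboard protocols, io-OT is necessary for a constant-round protocol to do so, and OT suffices.

### 5.1 A protocol that announces forecasts

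Let $i$ be the party that acts in turn $t$. For $j\ne i$, the coalition $-j$ contains $i$, and could have computed the new messages beforehand. Thus $\mathcal F_{-j,t}=\mathcal F_{-j,t-1}$ and $g_j^t=g_j^{t-1}$. Only the forecast of the speaker's input changes. Initially, $g_j^0\equiv1/k_j$.

Let $T_t$ be the list of all forecasts up to checkpoint $t$. We claim that $T_{t-1}$ is $\mathcal F_{-i,t-1}$-measurable. This holds by definition for the forecasts of $X_i$, and by Proposition 3 for the others. The tower rule now gives
$$\mathbb E[g_i^t(x)\mid T_{t-1}]=g_i^{t-1}(x).\tag{5}$$

Let $P_t(\cdot\mid T_{t-1})$ be the conditional law of $g_i^t$. In the blackboard protocol, party $i$ with input $x_i$ announces a vector $g$ drawn from
$$\frac{g(x_i)}{g_i^{t-1}(x_i)}\,P_t(dg\mid T_{t-1}).$$
By (5), this is a probability measure. By induction, the denominator is almost surely positive in this protocol. After the last turn, the output is drawn from the conditional law of $Z$ given $T_r$.

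### 5.2 Privacy and accuracy

The ratios telescope. On input $x$, the transcript has density $\prod_ik_ig_i(x_i)$ with respect to the law of $T_r$. Changing $x_i$ changes only the $i$th factor, so Proposition 2 shows that the protocol is private. By (3), it outputs $z$ with probability
$$\mathbb E\Big[\Pr[Z=z\mid T_r]\prod_ik_ig_i(x_i)\Big]=\mathbb E\Big[\mathbf 1\{Z=z\}\prod_ik_ig_i(x_i)\Big]=W(z\mid x).$$
This proves Theorem 2. ∎

## 6 Long Inputs under Classical LDP

Now let the inputs be strings of length $\mathrm{poly}(\kappa)$, with $m$, $\mathcal Z$ and $\varepsilon<\infty$ fixed. Call $\pi$ *computationally $\varepsilon$-private* if (2) holds along $\mathbb N$, with level $\varepsilon$, whenever $(x_i,x_i',x_{-i})$ and an auxiliary input for $D$ are generated efficiently. The usual definition, with non-uniform distinguishers, implies this one.

**Theorem 3.** Suppose that io-OT does not exist. Let $\pi$ be computationally $\varepsilon$-private, and let $\mu=\mu_1\times\dots\times\mu_m$ be an efficiently samplable input distribution, depending on $\kappa$. Then there are channels $W'_\kappa$, separable for classical $\varepsilon$-LDP, such that
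$$\mathbb E_{x\sim\mu}\,d_{TV}\big(W_\kappa(\cdot\mid x),W'_\kappa(\cdot\mid x)\big)\to0.$$
If $\pi$ has a constant number $r$ of turns, then $W'_\kappa$ can be taken to be the channel of a private blackboard protocol with $r+1$ turns and the same $\varepsilon$.

In particular, the expected value of every bounded utility $u(x,z)$ is preserved up to $o(1)$, whether or not $u$ is efficiently computable.

### 6.1 Restriction to random lists

For a constant $\ell$, let $L_i$ be a list of $\ell$ independent samples from $\mu_i$. For $j\in[\ell]^m$, define
$$W^L(z\mid j)=W_\kappa(z\mid L_1[j_1],\dots,L_m[j_m]).$$
Let $\mathcal T_\ell$ be the set of separable channels on $[\ell]^m$. If $\pi$ has $r$ turns, we may instead take it to be the set of channels of private blackboard protocols with $r+1$ turns. Let $\mathrm{dist}$ denote the maximum total variation distance over inputs.

**Claim 1.** For each fixed $\ell$, $\mathbb E_L\,\mathrm{dist}(W^L,\mathcal T_\ell)\to0$.

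*Proof.* Suppose not. Then for some $\eta>0$ and infinitely many $\kappa$, the distance is at least $\eta$ with probability at least $\eta$. Cover all channels by finitely many balls of radius $\eta/8$ with dyadic centers. One center $B$ has $\mathrm{dist}(B,\mathcal T_\ell)\ge7\eta/8$, while its ball contains $W^L$ with constant probability for infinitely many $\kappa$.

Consider the following protocol on inputs $j\in[\ell]^m$. Party 1 draws $\kappa$ candidates $L$, and estimates each $W^L$ by simulating $\pi$ locally $\kappa$ times per input. It announces the first candidate whose estimate is within $\eta/4$ of $B$, or the last candidate if there is none. The parties then run $\pi$ on the inputs $L_i[j_i]$.

This protocol is computationally private and has one extra turn. Along the infinite set above, its channel is within $3\eta/8+o(1)$ of $B$. It therefore has a limit channel outside $\mathcal T_\ell$, contradicting Theorem 2. ∎

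### 6.2 Clustering the inputs

Define a pseudometric on party $i$'s inputs by
$$d_i(x,x')=\mathbb E_{x_{-i}\sim\mu_{-i}}\,d_{TV}\big(W_\kappa(\cdot\mid x,x_{-i}),W_\kappa(\cdot\mid x',x_{-i})\big).$$

**Claim 2.** For every $\eta>0$ there is $\ell_0$ such that, for all large $\kappa$, some set $A_i$ of at most $\ell_0$ inputs satisfies $\mathbb E_{x\sim\mu_i}d_i(x,A_i)\le3\eta$.

*Proof.* Write a separable channel on $[\ell]^m$ as
$$S(z\mid j)=\sum_tw_t\mathbf 1\{z_t=z\}\prod_lg_{l,t}(j_l),$$
where each $g_{l,t}$ has minimum $1$. Then $g_{l,t}\le e^\varepsilon$ and $\sum_tw_t\le1$.

Fix $j_i$, and view $S$ as a function of $(z,j_{-i})$, with counting measure on $z$ and uniform measure on $j_{-i}$. Call this function a *row*. It is the image of the vector $(g_{i,t}(j_i))_t\in L^2(w)$ under the operator with kernel $\mathbf 1\{z_t=z\}\prod_{l\ne i}g_{l,t}(j_l)$.

The vector has norm at most $e^\varepsilon$, and the operator has Hilbert–Schmidt norm at most $e^{(m-1)\varepsilon}$. Keeping its top $n$ singular directions shows that all rows lie within $e^{m\varepsilon}/\sqrt n$ of a ball of dimension at most $n$ and radius $e^{m\varepsilon}$. So the rows fall into $M$ classes, with $M$ independent of $\ell$ and $S$, such that rows in one class have average total variation distance at most $\eta$.

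Apply this to the separable channel $S$ nearest to $W^L$. All but $M$ indices $j$ have a partner $j'\ne j$ whose row in $W^L$ is within average distance $\eta+2\,\mathrm{dist}(W^L,S)$ of their own.

Given $L_i$, the average distance between rows $j$ and $j'$ has mean $d_i(L_i[j],L_i[j'])$. Changing one entry of another list changes it by at most $1/\ell$. McDiarmid's inequality, a union bound over pairs, symmetry and Claim 1 give
$$\mathbb E\min_{j'\ne1}d_i(L_i[1],L_i[j'])\le2\eta+\frac M\ell+\ell^2e^{-2\eta^2\ell/m}+o(1).$$
For a large constant $\ell=\ell_0$ and large $\kappa$, this is at most $3\eta$. Let $A_i$ be the best choice of $L_i[2],\dots,L_i[\ell_0]$. ∎

*Proof of Theorem 3.* Fix $\eta>0$. Partition party $i$'s inputs into cells according to the nearest point of $A_i$. Draw new lists of length $\ell\ge\ell_0/\eta^2$. The expected total variation distance between the true and empirical cell frequencies is at most $\sqrt{\ell_0/\ell}\le\eta$.

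Given $L_i$, couple $x_i\sim\mu_i$ with a uniform index $j_i$ so as to maximize the probability that $x_i$ and $x_i'=L_i[j_i]$ lie in the same cell. Averaged over $L_i$, the point $x_i'$ also has law $\mu_i$. Therefore
$$\mathbb E\,d_i(x_i,x_i')\le3\eta+3\eta+\eta=7\eta.$$
The pairs $(x_i,x_i')$ are independent across parties. Changing one coordinate at a time gives
$$\mathbb E\,d_{TV}\big(W_\kappa(\cdot\mid x),W_\kappa(\cdot\mid x')\big)\le7m\eta.$$

Now let each party privately draw $j_i$ given $x_i$ according to this coupling, choosing arbitrarily outside the support of $\mu_i$. Then apply a channel in $\mathcal T_\ell$ that is nearest to $W^L$ up to $o(1)$.

Every two indices are protected at level $\varepsilon$, and hence so are every two mixtures of indices. For each fixed $L$, the composed channel is therefore of the required type. By Claim 1, its error averaged over $L$ is at most $7m\eta+o(1)$. Fix the best $L$, and let $\eta$ tend to zero slowly. ∎

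## 7 Conclusion

For a fixed number of parties holding bits, any constant gain over randomized response requires io-OT, which in turn suffices to approach the curator's accuracy. On larger domains, io-OT is likewise required for any constant-round gain over information-theoretic protocols.

Three questions remain. For larger domains and unboundedly many rounds, we obtain a separable channel, and we do not know whether it can always be realized by a blackboard protocol. We also do not know whether the conclusion can be strengthened to standard OT. Finally, our compactness argument gives no rate, so it does not cover inverse-polynomial gains or a growing number of parties.

## References

[1] J. Acharya, K. Bonawitz, P. Kairouz, D. Ramage, Z. Sun. Context-aware local differential privacy. arXiv:1911.00038, 2019.

[2] R. Aumann, S. Hart. Bi-convexity and bi-martingales. *Israel J. Math.*, 1986.

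[3] D. Beaver. Precomputing oblivious transfer. CRYPTO 1995.

[4] A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: Simultaneously solving how and what. CRYPTO 2008.

[5] C. Borgs, J. Chayes, L. Lovász, V. Sós, K. Vesztergombi. Convergent sequences of dense graphs I. *Adv. Math.*, 2008.

[6] C. Crépeau, J. Kilian. Achieving oblivious transfer using weakened security assumptions. FOCS 1988.

[7] I. Damgård, J. Kilian, L. Salvail. On the (im)possibility of basing oblivious transfer and bit commitment on weakened security assumptions. EUROCRYPT 1999.

[8] O. Goldreich, S. Micali, A. Wigderson. How to play any mental game. STOC 1987.

[9] V. Goyal, D. Khurana, I. Mironov, O. Pandey, A. Sahai. Do distributed differentially-private protocols require oblivious transfer? ICALP 2016.

[10] V. Goyal, I. Mironov, O. Pandey, A. Sahai. Accuracy-privacy tradeoffs for two-party differentially private protocols. CRYPTO 2013.

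[11] I. Haitner, N. Mazor, R. Shaltiel, J. Silbak. Channels of small log-ratio leakage and characterization of two-party differentially private computation. TCC 2019.

[12] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia. On the complexity of two-party differential privacy. STOC 2022.

[13] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia, C. Yan. Mildly accurate computationally differentially private inner product protocols imply oblivious transfer. arXiv:2502.15629, 2025.

[14] I. Haitner, K. Nissim, E. Omri, R. Shaltiel, J. Silbak. Computational two-party correlation: A dichotomy for key-agreement protocols. FOCS 2018.

[15] D. Jetchev, K. Pietrzak. How to fake auxiliary input. TCC 2014.

[16] P. Kairouz, S. Oh, P. Viswanath. Secure multi-party differential privacy. NeurIPS 2015.

[17] N. Mangat. An improved randomized response strategy. *J. Roy. Statist. Soc. B*, 1994.

[18] U. Maurer. Secret key agreement by public discussion from common information. *IEEE Trans. Inf. Theory*, 1993.

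[19] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.

[20] I. Mironov, O. Pandey, O. Reingold, S. Vadhan. Computational differential privacy. CRYPTO 2009.

[21] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.

[22] S. Vadhan. The complexity of differential privacy. In *Tutorials on the Foundations of Cryptography*, 2017.

[23] S. Vadhan, C. Zheng. A uniform min-max theorem with applications in cryptography. CRYPTO 2013.

[24] S. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 1965.

[25] J. Wullschleger. Oblivious-transfer amplification. EUROCRYPT 2007; arXiv:cs/0608076.

[26] J. Wullschleger. Oblivious transfer from weak noisy channels. TCC 2009.

## A Proof of Proposition 3

### A.1 Oblivious transfer from one-sided privacy

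Regard a party's view $Y$ as a privatization of $\xi$, with $\xi=-1$ as the sensitive symbol. The high-low constraint of [1] bounds the posterior odds of this symbol from above, and places no bound from below. Our condition is similar, but is required only on average:
$$\mathbb E\left[\frac{\Pr[\xi=-1\mid Y]}{\Pr[\xi=1\mid Y]}\ \middle|\ \xi=-1\right]\le\theta.\tag{6}$$

**Lemma 2.** For all $\rho_0,\theta\in(0,1)$ there are $\eta>0$, a negligible function $\nu$, and an efficient protocol using only the signs, with the following property. The protocol gives OT with statistical error $\nu(\kappa)$ from every source that has $|\mathbb E\xi-\rho_0|\le\eta$ and satisfies (6) for both views.

*Proof.* The parties draw a block of $n$ samples and announce $(a_1a_j)_{j\le n}$ and $(b_1b_j)_{j\le n}$. They accept if the lists match, which happens exactly when $\xi_1=\dots=\xi_n$. They then keep $a_1$ and $b_1$. Rejected blocks are discarded, and are independent of accepted ones. In an accepted block, the kept signs disagree with probability
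$$p=\frac{(1-\mathbb E\xi)^n}{(1-\mathbb E\xi)^n+(1+\mathbb E\xi)^n}.$$

Fix a party, and let $q$ be its posterior probability of disagreement in an accepted block. The other party's announcement equals its own, so $q/(1-q)$ is the product of the $n$ posterior odds in (6). Given disagreement, the $n$ views are independent, each with the law of $Y$ given $\xi=-1$. Hence
$$\mathbb Eq=p,\qquad\mathbb Eq^2=p\,\mathbb E[q\mid\text{disagreement}]\le p\,\theta^n.$$

Next, each party multiplies its kept signs from $J$ accepted blocks, together with a public uniform sign. The resulting signs are uniform. A party's posterior mean of their product is $\beta=\prod_{j\le J}(1-2q_j)$, with independent factors. Since $s^J-t^J\le J(s-t)$ for $0\le t\le s\le1$,
$$\mathbb E\beta=(1-2p)^J,\qquad\operatorname{Var}\beta\le4J\operatorname{Var}q\le4Jp\,\theta^n.$$
It follows that
$$\mathbb E\big|\beta-\tfrac12\big|\le\big|(1-2p)^J-\tfrac12\big|+\sqrt{4Jp\,\theta^n}.\tag{7}$$

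Let $p_0$ be the value of $p$ at $\mathbb E\xi=\rho_0$, and set $J=\lfloor(\ln2)/(2p_0)\rfloor$. At $p=p_0$, the right side of (7) tends to zero as $n\to\infty$. Fix $n$ so that it is below $c_0$. By continuity, it remains below $c_0$ when $|\mathbb E\xi-\rho_0|\le\eta$, for some $\eta>0$. Lemma 1 now applies.

A block is accepted with probability at least $2^{-n}$. Allowing $\kappa2^n$ attempts per accepted block therefore adds only negligible error. ∎

### A.2 Efficient adversaries

A *predictor* is a possibly randomized function $h$ of a view, with values in $[-1,1]$. Its *gain* is $\mathbb E[2h\xi-h^2]$.

**Claim 3.** Suppose that an efficient two-party protocol generates a source with $\mathbb E\xi\to\rho$ along an infinite set $I'$. Suppose also that, along $I'$, every efficient predictor has gain at most $s_A+o(1)$ from $U$, and at most $s_B+o(1)$ from $V$. If $s_As_B<\rho^2$, then there is OT along $I'$.

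*Proof.* **The protocol.** Choose $k$ with $8(s_As_B)^k<\rho^{2k}$. Form a derived source as follows. The parties run the given protocol $2k$ times, exchanging roles in half of the runs. Each multiplies its $2k$ signs, a private random sign of mean $\frac12$, and a common public uniform sign.

Let $\Delta$ be the protocol of Lemma 2 applied to the derived source, with $\rho_0=\rho^{2k}/4$ and $\theta=1-\rho_0/2$.

**A statistical guarantee.** Fix one party as the adversary. In a derived sample, it holds $k$ views of type $A$, distributed as $U$, and $k$ views of type $B$, distributed as $V$. The other party's sign in each run is $\xi$ times the adversary's. Since $\Delta$ uses only signs, the whole guessing experiment can be run from the pairs $(Y,\xi)$.

Suppose that each pair of type $w\in\{A,B\}$ is replaced by a *simulated* pair $(Y,\xi')$ with $\mathbb E[\xi'\mid Y]=h_w(Y)$, where
$$|\mathbb Eh_w-\rho|\le\tau,\qquad\mathbb Eh_w^2\le s_w+\tau.\tag{8}$$
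In the derived source, the adversary's posterior mean $\beta$ of the product of the two signs then satisfies
$$|\beta|\le\tfrac12,\qquad\rho_*:=\mathbb E\beta=\tfrac14(\mathbb Eh_A\,\mathbb Eh_B)^k,\qquad\mathbb E\beta^2=\tfrac14(\mathbb Eh_A^2\,\mathbb Eh_B^2)^k.$$
Fix $\tau>0$ so small that (8) forces $|\rho_*-\rho_0|\le\min(\eta,\rho_0/2)$ and $8\,\mathbb E\beta^2\le\rho_*$. We use the identity
$$\frac{(1-\beta)^2}{1+\beta}=1-3\beta+\frac{4\beta^2}{1+\beta}.$$
The left side of (6) equals
$$\frac1{1-\rho_*}\,\mathbb E\frac{(1-\beta)^2}{1+\beta}\le\frac{1-3\rho_*+8\,\mathbb E\beta^2}{1-\rho_*}\le\frac{1-2\rho_*}{1-\rho_*}\le1-\rho_*\le\theta.$$

Take the honest party's view to be its derived sign alone. Because of the public sign, this view is independent of the product, so its posterior odds are $(1-\rho_*)/(1+\rho_*)\le\theta$. By Lemma 2, no guesser succeeds on simulated pairs satisfying (8) with probability above $\frac12+\nu(\kappa)$.

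Taking both views to be the derived signs shows in the same way that the real protocol is correct for large $\kappa\in I'$.

**Learning simulated pairs.** Suppose that an efficient guesser succeeds on real pairs with probability at least $\frac12+\delta$ for infinitely many $\kappa\in I'$, where $\delta=\kappa^{-C}$ and $C\ge1$. Let $T$ be the efficient test that takes $N=\mathrm{poly}(\kappa)$ pairs of each type, runs $\Delta$ and the guesser, and outputs $1$ if the guess is right and $0$ otherwise. Let $\gamma$ be the largest power of two not exceeding $\delta/(8N)$.

Start with $h_A=h_B=0$. In each stage, form the following candidate functions for each type $w$.

- The functions $1$, $-1$ and $-h_w$.
- For each input position of $T$ of type $w$, a total of $\kappa/\gamma$ independent draws of the function
$$f(y)=T(\dots,(y,1),\dots)-T(\dots,(y,-1),\dots).$$
In each draw, earlier positions are fixed to fresh simulated pairs, later positions are fixed to fresh real pairs, and the coins of $T$ are fixed at random.

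The source can be sampled efficiently. So we can estimate $c(f)=\mathbb E[(\xi-h_w)f]$ for every candidate to within $\gamma/2$, with negligible failure probability. If some estimate is at least $3\gamma/2$, replace $h_w$ by $h_w+\gamma f$, clipped to $[-1,1]$, and begin a new stage. Otherwise stop.

When the estimates are accurate, each update has $c(f)\ge\gamma$, and so lowers $\mathbb E(\xi-h_w)^2$ by at least $\gamma^2$. We may therefore cap the number of updates at $2/\gamma^2$. Each update adds a polynomial amount to the cost of evaluating $h_w$, so the procedure is efficient.

Except with negligible probability, the procedure stops with $c(f)\le2\gamma$ for every candidate. Moreover, at each position, a fresh draw of $f$ has $c(f)>2\gamma$ with probability at most $\gamma$. Otherwise one of the $\kappa/\gamma$ draws would have found such an $f$, except with probability $e^{-\kappa}$. Since $c(f)\le2$, the mean of $c(f)$ at each position is at most $4\gamma$.

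Replace the real pairs by simulated ones from left to right. Each replacement lowers the acceptance probability of $T$ by half of this mean. So $T$ accepts the simulated pairs with probability at least
$$\tfrac12+\delta-4N\gamma\ge\tfrac12+\tfrac\delta2.\tag{9}$$

**Checking (8).** The candidates $\pm1$ give $|\mathbb Eh_w-\mathbb E\xi|\le2\gamma$. The candidate $-h_w$ gives $\mathbb Eh_w^2\le\mathbb E[h_w\xi]+2\gamma$, and hence
$$\mathbb Eh_w^2\le\mathrm{gain}(h_w)+4\gamma.$$

For large $\kappa\in I'$, the procedure returns an $h_w$ with gain above $s_w+\tau/2$ with probability less than $1/4$. Otherwise, consider the efficient predictor that runs the procedure $\kappa$ times, estimates the gains to within $1/\kappa$, and uses the best function. Its gain would be at least $s_w+\tau/2-o(1)$ for infinitely many $\kappa\in I'$, contrary to the hypothesis.

So, for infinitely many $\kappa$, some outcome of the procedure satisfies both (8) and (9). This contradicts the statistical guarantee. ∎

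### A.3 An unshared forecast gives oblivious transfer

Fix $i$, $t$ and $x$. In the limit space, put
$$F=\mathbf 1\{X_i=x\},\qquad g=g_i^t(x)=\mathbb E[F\mid\mathcal F_{-i,t}],\qquad g'=\mathbb E[g\mid\mathcal F_{i,t}].$$
Suppose that $g$ is not $\mathcal F_{i,t}$-measurable. Then $\|g'\|_2<\|g\|_2$.

For a $(-i,t)$-statistic $G$ with values in $[0,1]$, define
$$\rho=\mathbb E[FG]=\mathbb E[gG],\qquad s_A=\big\|\mathbb E[G\mid\mathcal F_{i,t}]\big\|_2^2,\qquad s_B=\|g\|_2^2.$$
As $G\to g$ in $L^2$, we have $\rho\to\|g\|_2^2$ and $s_A\to\|g'\|_2^2$. By Proposition 1, we can fix $G$ so that $s_As_B<\rho^2$.

Let Alice play party $i$, and let Bob play all the other parties. They run $\pi$ on uniform inputs up to checkpoint $t$. Using fresh coins, Alice outputs a sign $a$ with mean $F$, and Bob outputs a sign $b$ with mean $G$. This is an efficient source, and $\mathbb E\xi\to\rho$ along the set $I'$ of Proposition 1.

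Let $h$ be an efficient predictor for Alice. Then $H=ah$ is an $(i,t)$-statistic, with the coins for $a$ and $h$ read from her extra tape. Its gain converges along $I'$ to
$$\mathbb E[2HG-H^2]=s_A-\big\|H-\mathbb E[G\mid\mathcal F_{i,t}]\big\|_2^2\le s_A.$$
Similarly, if $h$ is an efficient predictor for Bob, then $H=bh$ is a $(-i,t)$-statistic. Its gain converges to
$$\mathbb E[2HF-H^2]=s_B-\|H-g\|_2^2\le s_B.$$

By Claim 3, there is OT along $I'$. This contradicts the assumption that io-OT does not exist, and proves Proposition 3. ∎
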